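\documentclass[12pt,a4paper]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[margin=0.75in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{proposition*}{Proposition}
\newtheorem*{definition*}{Definition}

\def\Ex{\mathbf{E}}
\def\d{{\rm d}}
\def\G{{\mathcal G}}
\def\R{{\bf R}}
\def\one{{\bf 1}}
\DeclareMathOperator{\av}{av}

\begin{document}

\title{{\bf Second Order Minimax Estimation of a Poisson Mean Function over $L_q$ Balls of Intensities}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Poisson process with a periodic intensity is observed over $n$ periods of known length. We determine by how much the mean integrated squared error of the empirical mean function can be reduced without any smoothness of the intensity. The intensity ranges over a non-degenerate class defined by an upper bound on its $L_q$ norm and a positive lower bound on its integral. For $1<q<\infty$ the minimax gain has the order $(\ln n)^2/n^2$. We find its exact constant, which has two regimes, and a nonlinear estimator attaining it. No linear estimator attains it, even for $q=2$. For $q=\infty$ the minimax gain has the order $(\ln n)^3/n^2$, whereas linear estimators achieve only $(\ln n)^2/n^2$. The results on the minimax gain over all estimators hold also for the estimation of a distribution function on an interval.
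\end{abstract}

\textbf{MSC2010 numbers:} 62G05, 62G20, 62M05

\textbf{Keywords:} Poisson process, second order efficiency, minimax lower bound, nonlinear estimation.

\section{Introduction}

We study the estimation of the mean function of a Poisson process observed over $n$ periods of its intensity. Many estimators share the optimal first term of the mean integrated squared error (MISE), so it is natural to compare them by the second term. For distribution functions this comparison was made by Golubev and Levit \cite{GL}, after the works of Levit \cite{Le} and Pinsker \cite{P}. It was carried over to partial linear models by Golubev, H\"ardle \cite{GH} and to ergodic diffusions by Dalalyan, Kutoyants \cite{DK}. The works closest to ours are Gasparyan \cite{G} and Gasparyan, Kutoyants \cite{GK}, which deal with Poisson mean functions having $m>1$ square integrable derivatives. There the second term has the order $n^{-2m/(2m-1)}$ and the estimator is a linear filter of Pinsker's type. The constant in \cite{G} becomes infinite at $m=1$, that is, for an intensity which is only square integrable.

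The present paper settles this limiting case. We assume only that the $L_q$ norm of the intensity is bounded from above and its integral from below, by constants which leave more than one admissible intensity. For $1<q<\infty$ we prove a lower bound for the second term, of order $-(\ln n)^2/n^2$, and show that its constant is sharp. We also compute the constant for linear estimators and find that it is strictly worse. Thus the optimality of linear filters is lost at $m=1$, even though for $q=2$ the constraint is quadratic. For bounded intensities the minimax gain has the larger order $(\ln n)^3/n^2$, and linear estimators miss the order itself. In this last case we do not find the constant. To our knowledge these results are new for distribution functions as well.

The lower bound uses the van Trees inequality in the manner of Gill and Levit \cite{GiL}, with a prior under which the logarithm of the intensity is a logarithmically correlated Gaussian field. The upper bounds start from the unbiased risk estimation of Stein \cite{S} and Hudson \cite{H}; for Stein-type estimators of cumulative Poisson means see Stoltenberg, Hjort \cite{SH}. The summation over scales follows the Bellman function method of harmonic analysis (Nazarov, Treil \cite{NT}). In first order problems with $L_q$ constraints, $q<2$, the inferiority of linear estimators is well known (Donoho, Johnstone \cite{DJ}).

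\section{Auxiliary Results}

Let the period $\tau$ be known. The observations amount to $n$ independent Poisson processes $X_1,\dots,X_n$ on $[0,\tau]$ with the mean function $\Lambda(t)=\int_0^t\lambda(s)\d s$. Put $X=X_1+\dots+X_n$. The empirical mean function $\hat\Lambda_n=X/n$ has the MISE $n^{-1}\int_0^\tau\Lambda(t)\d t$ and is first order asymptotically efficient (Kutoyants \cite{K}). The \emph{excess risk} of an estimator $\bar\Lambda_n$ is
$$\Delta_n(\bar\Lambda_n,\Lambda)=\int_0^\tau\Ex_\Lambda(\bar\Lambda_n(t)-\Lambda(t))^2\d t-\frac1n\int_0^\tau\Lambda(t)\d t ,$$
and $-\Delta_n$ is its \emph{gain}.

\begin{definition*}
An estimator is called linear if, for some non-random measurable functions $k_0,k$, which may depend on $n$,
\begin{equation}\label{lin}
\bar\Lambda_n(t)=\hat\Lambda_n(t)+k_0(t)+\int_0^\tau k(t,s)\,\d\hat\Lambda_n(s).
\end{equation}
\end{definition*}

We identify $X$ with the set of its points, which are denoted by $\xi$. For a statistic $G=G(X)$ write
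$$\nabla_\xi G=G(X)-G(X\setminus\{\xi\}),\qquad DG=\sum_\xi\nabla_\xi G .$$
The Mecke equation (\cite{LP}, Theorem 4.1) gives $\Ex_\Lambda\sum_{\xi\le t}G(X\setminus\{\xi\})=n\Lambda(t)\Ex_\Lambda G$ for bounded $G$, that is,
\begin{equation}\label{mecke}
\Ex_\Lambda\big[(X(t)-n\Lambda(t))\,G\big]=\Ex_\Lambda\sum_{\xi\le t}\nabla_\xi G .
\end{equation}

We also need the discrete Hilbert transform. For an integer $b\ge3$ put $\kappa=\pi^{-1}\ln b$, write $\langle v_k\rangle=b^{-1}\sum_{k=1}^bv_k$, and let $H$ be the $b\times b$ matrix with entries
$$h_{ii}=0,\qquad h_{ik}=\frac1b\cot\frac{\pi(i-k)}b,\quad i\ne k .$$
It is circulant and antisymmetric, so its rows and columns sum to zero. By the classical identity $\sum_{j=1}^{b-1}\cot(\pi j/b)\sin(2\pi jl/b)=b-2l$, $1\le l<b$, its eigenvalues have moduli $0$ and $|1-2l/b|$. Further, since $\cot s=1/s+O(1)$ on $(0,\pi/2]$,
$$\omega_k:=\sum_{i>k}h_{ik}=\frac1b\sum_{j=1}^{\min(k-1,b-k)}\cot\frac{\pi j}b=\frac1\pi\ln\min(k,b+1-k)+O(1).$$
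As $\langle\ln(b/k)\rangle\le1$, we have, with an absolute constant $C$,
\begin{equation}\label{hilb}
\|H\|_{\ell_2\to\ell_2}\le1,\qquad\sum_k|h_{ik}|\le C\kappa,\qquad\langle|\omega_k-\kappa|\rangle\le C .
\end{equation}

\section{Main Result}

For $1<q\le\infty$ and $L,S>0$ introduce
$$\G_q=\G_q(L,S)=\left\{\Lambda(\cdot):\ \lambda\ge0,\ \|\lambda\|_{L_q[0,\tau]}\le L,\ \Lambda(\tau)\ge S\right\},\qquad p=\frac1\tau\left(\frac SL\right)^{\frac q{q-1}},$$
where the exponent equals $1$ for $q=\infty$. By H\"older's inequality the class is empty for $p>1$ and has one element for $p=1$, so only $p<1$ is of interest.

The class $\G_2(\sqrt R,S)$ is the case $m=1$ of the class in \cite{G}, except that the condition $\Lambda(\tau)=S$ is replaced by an inequality. This change is necessary. Under the equality, H\"older's inequality gives $\Lambda(t)\ge3S/4$ on a fixed interval $[t_0,\tau]$. On that interval the unbiased estimator $S-\hat\Lambda_n(\tau)+\hat\Lambda_n(t)$ has the variance $(S-\Lambda(t))/n\le(\Lambda(t)-S/2)/n$, so already the first term of the risk would change.

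For $q<\infty$ put
$$\Pi_q=\frac{q\tau}{2\pi^2}\,\Psi(p),\qquad
\Psi(p)=\begin{cases}e\,p,&0\le p\le1/e,\\[1mm] 1/\ln(1/p),&1/e\le p<1.\end{cases}$$

\begin{proposition*}
Let $p<1$. For every sequence of estimators $\bar\Lambda_n$,
\begin{align*}
&\varliminf_{n\to\infty}\frac{n^2}{\ln^2n}\sup_{\Lambda\in\G_q}\Delta_n(\bar\Lambda_n,\Lambda)\ge-\Pi_q,\qquad1<q<\infty,\\
&\varliminf_{n\to\infty}\frac{n^2}{\ln^3n}\sup_{\Lambda\in\G_\infty}\Delta_n(\bar\Lambda_n,\Lambda)\ge-C,
\end{align*}
where $C<\infty$ depends only on $L,S,\tau$.
\end{proposition*}

We now describe the estimators which match these bounds. Let $J$ be the largest integer with $b^J\le n/\ln^3n$, and let $\nu=n/b^J$. Call $[0,\tau]$ the cell of height $J$. Divide each cell $I$ of height $r(I)\ge1$ into $b$ equal cells $I_1,\dots,I_b$ of height $r(I)-1$, numbered from the left. The cells $\ell$ of height $0$ are called leaves. Denote by $x_\ell$ the number of points of $X$ in $\ell$, and by $\av_I$ the average over the leaves contained in $I$. Our estimators have the form
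\begin{equation}\label{est}
\Lambda_n^\ast(t)=\hat\Lambda_n(t)-\frac1n\sum_Ic_{r(I)}G_I(t),\qquad G_I(t)=\sum_{i,k=1}^b\one_{I_i}(t)\,h_{ik}f_{I,k}.
\end{equation}
Here and below $\sum_I$ runs over the cells of positive height. Put $T(s)=\delta\tanh(s/\delta)$, where $\delta>0$.

For $q<\infty$ take $0<\rho<1$ and $0<\eta<q-1$, and set
$$a=\ln n,\qquad y_\ell=x_\ell+a,\qquad\Gamma(y)=y^q+a^{2\eta}y^{q-\eta},\qquad\psi(x)=\Psi(\rho x),$$
$$M_I=\av_Iy_\ell,\qquad Q_I=\av_I\Gamma(y_\ell),\qquad u_I=(Q_I/M_I)^{\frac1{q-1}},\qquad P_I=M_I/u_I .$$
Since $Q_I\ge M_I^q$, we have $0<P_I\le1$. Define
\begin{equation}\label{estq}
f_{I,k}=\psi(P_{I_k})\,T\big(\ln u_{I_k}-\ln u_I\big),\qquad c_r=\sigma\kappa r,\qquad\sigma=q\rho^3/2 .
\end{equation}
A function equal to $u_I$ on a fraction $P_I$ of the cell, and to zero elsewhere, has the mean $M_I$ and the $q$th moment $Q_I$. So the correction is driven by the differences of these effective heights between neighbouring cells, and its strength depends on the effective occupied fractions. The terms with $a$ serve only to control small counts.

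\begin{theorem}\label{T1}
Let $1<q<\infty$. The parameters $b,\rho,\delta,\eta$ of the estimator \eqref{est}, \eqref{estq} can be chosen as functions of $q$ and $n$ alone so that, for all $L,S$ with $p<1$,
$$\lim_{n\to\infty}\frac{n^2}{\ln^2n}\sup_{\Lambda\in\G_q}\Delta_n(\Lambda_n^\ast,\Lambda)=-\Pi_q .$$
\end{theorem}

For $q=\infty$ take a constant $K>0$ and define instead
\begin{equation}\label{estinf}
z_I=\frac1J\ln\sum_{\ell\subset I}(x_\ell+\nu)^J,\qquad f_{I,k}=T(z_{I_k}-z_I),\qquad\delta=\frac KJ,\qquad c_r=\delta^{-2}.
\end{equation}

\begin{theorem}\label{T2}
Let $q=\infty$ and $p<1$. For suitable $b$ and $K$, depending on $L,S,\tau$, the estimator \eqref{est}, \eqref{estinf} satisfies
$$\varlimsup_{n\to\infty}\frac{n^2}{\ln^3n}\sup_{\Lambda\in\G_\infty}\Delta_n(\Lambda_n^\ast,\Lambda)<0 .$$
Hence the minimax gain over $\G_\infty$ has the exact order $(\ln n)^3/n^2$.
\end{theorem}

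The next result shows that nonlinearity cannot be avoided.

\begin{theorem}\label{T3}
Let $p<1$. Then
$$\lim_{n\to\infty}\frac{n^2}{\ln^2n}\ \inf_{\bar\Lambda_n\ {\rm linear}}\ \sup_{\Lambda\in\G_q}\Delta_n(\bar\Lambda_n,\Lambda)=
\begin{cases}0,&1<q<2,\\[1mm]-\dfrac\tau{\pi^2}\,\dfrac p{1-p},&2\le q\le\infty.\end{cases}$$
\end{theorem}

For $q=2$ the limiting ratio of the minimax gain to the linear minimax gain is $(1-p)\Psi(p)/p$. It exceeds $1$ for all $p\in(0,1)$ and tends to $e$ as $p\to0$.

\begin{theorem}\label{T4}
Let $X$ consist instead of $n$ independent points of $[0,\tau]$ with the distribution function $\Lambda$ and the density $\lambda$. Put $S=1$, keep in $\G_q$ only distribution functions, and replace $n^{-1}\int\Lambda$ in the definition of $\Delta_n$ by $n^{-1}\int\Lambda(1-\Lambda)$. Then, for $p<1$, the Proposition and Theorems \ref{T1} and \ref{T2} remain true.
\end{theorem}

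\section{The Proof}

Replacing $\lambda(s)$ by $\tau\lambda(\tau s)$ preserves $p$ and divides the risks by $\tau$. So we take $\tau=1$; then $S<L$ and $\Lambda(1)\le L$ on $\G_q$. Throughout, $n$ is sufficiently large, and $\one_t$ denotes the indicator of $[0,t]$.

\subsection*{Proof of the Proposition}

Fix $\alpha\in(0,1]$ and $\mu,\varepsilon_0>0$, and let $\gamma=\gamma_n>0$ be bounded. On $[0,\alpha]$ put $\phi_0=1$ and $\phi_l(s)=\sqrt2\cos(\pi ls/\alpha)$. For $\theta\in\R^{n+1}$ define
$$g_\theta=\sum_{l=0}^n\theta_l\phi_l,\qquad\lambda_\theta=\frac\mu\alpha\exp\Big(g_\theta-\frac{\gamma^2}2\Big)\one_\alpha .$$
Let $w_0$ be the density under which the $\theta_l$ are independent centred Gaussian variables with the variances $v_l=\gamma^2/(\max(l,1)\ln n)$. To stay inside $\G_q$, put
$$U(\theta)=\min\left\{\ln\frac{\Lambda_\theta(1)}S,\ \ln\frac L{\|\lambda_\theta\|_q}\right\},\qquad\zeta=\min\Big(1,\frac{U_+}{\varepsilon_0}\Big),\qquad Z=\int\zeta^2w_0\,\d\theta .$$
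Our prior density is $w=\zeta^2w_0/Z$, and $\Ex$ denotes the joint expectation over $\theta$ and $X$.

Define $\beta(t)\in\R^{n+1}$ by
$$\beta_0(t)=\frac t\alpha,\qquad\beta_l(t)=\frac{\sqrt2\sin(\pi lt/\alpha)}{\pi l},\qquad t\le\alpha,$$
and $\beta(t)=\beta(\alpha)$ for $t>\alpha$. Then $\chi_t=g_{\beta(t)}$ is a partial sum of the cosine series of $\one_t$ on $[0,\alpha]$. It is bounded by an absolute constant, because the partial sums of $\sum_l l^{-1}\sin ly$ are uniformly bounded. For a fixed $s\in(0,\alpha)$, the function $t\mapsto\chi_t(s)-t/\alpha$ is a partial sum of the sine series of $t\mapsto\one_t(s)-t/\alpha$ on $[0,\alpha]$. Hence Parseval's equality gives
\begin{equation}\label{tail}
\int_0^1(\chi_t(s)-\one_t(s))^2\d t=\alpha\sum_{l>n}\frac{\phi_l(s)^2}{(\pi l)^2}\le\frac1n .
\end{equation}

Fix $t$ and let $\partial$ be the derivative in $\theta$ along $\beta(t)$, so that $\partial\lambda_\theta=\chi_t\lambda_\theta$. The logarithmic derivative of the joint density of $(\theta,X)$ is
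$$W=\int_0^\alpha\chi_t\,\d(X-n\Lambda_\theta)+\frac{\partial w}w .$$
The first summand is centred given $\theta$, so $\Ex W^2=n\Ex\int\chi_t^2\lambda_\theta+{\mathcal I}(t)$ with ${\mathcal I}(t)=\Ex(\partial w/w)^2$. Since $|U(\theta)-U(\theta')|\le\|g_\theta-g_{\theta'}\|_\infty$, we have $|\partial\zeta|\le C$ almost everywhere, and
\begin{equation}\label{info}
{\mathcal I}(t)\le\frac1Z\int\big(2\partial\zeta+\zeta\,\partial\ln w_0\big)^2w_0\,\d\theta\le\frac{(C+\sqrt{V(t)})^2}Z,\qquad V(t)=\sum_{l=0}^n\frac{\beta_l(t)^2}{v_l}.
\end{equation}
We may assume that $0\le\bar\Lambda_n\le L$. The product of $\bar\Lambda_n(t)-\Lambda_\theta(t)$ and the joint density is then locally Lipschitz in $\theta$, and it is integrable together with its derivative. Integration by parts gives
$$\Ex(\bar\Lambda_n(t)-\Lambda_\theta(t))W=\Ex\,\partial\Lambda_\theta(t)=\Ex\int\one_t\chi_t\lambda_\theta .$$
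Expanding $\Ex(\bar\Lambda_n(t)-\Lambda_\theta(t)-W/n)^2\ge0$, we get the van Trees inequality in the form
\begin{equation}\label{vt}
\Ex(\bar\Lambda_n(t)-\Lambda_\theta(t))^2-\frac{\Ex\Lambda_\theta(t)}n\ge-\frac1n\Ex\int(\chi_t-\one_t)^2\lambda_\theta-\frac{{\mathcal I}(t)}{n^2}.
\end{equation}
Integrate over $t$. By \eqref{tail} the first term on the right contributes at least $-L/n^2$. Moreover,
$$\int_0^1V(t)\d t\le\frac{\ln n}{\gamma^2}\Big(1+\frac\alpha{\pi^2}\sum_{l=1}^n\frac1l\Big).$$
Since the prior is concentrated on $\G_q$, we obtain from \eqref{info}
\begin{equation}\label{low}
\sup_{\Lambda\in\G_q}\Delta_n(\bar\Lambda_n,\Lambda)\ge-\frac\alpha{\pi^2\gamma^2Z}\,\frac{\ln^2n}{n^2}\,(1+o(1)).
\end{equation}

It remains to choose the parameters. Under $w_0$ the covariance of $g_\theta(s)$ and $g_\theta(s')$ equals
$$\frac{\gamma^2}{\ln n}\left(1+\sum_{l=1}^n\frac{\cos(\pi l(s-s')/\alpha)+\cos(\pi l(s+s')/\alpha)}l\right).$$
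Its modulus is at most $C\gamma^2$. For fixed $\gamma$ and $s,s'\in(0,\alpha)$ it tends to $\gamma^2$ if $s=s'$, and to $0$ otherwise.

Let $q<\infty$. Take $\alpha=\min(1,ep)$ and a fixed $\gamma$ with $\gamma^2<\frac2q\ln(\alpha/p)$. Dominated convergence, applied to the means and the variances, shows that in $w_0$-probability
$$\Lambda_\theta(1)\to\mu,\qquad\|\lambda_\theta\|_q^q\to\mu^q\big(e^{q\gamma^2/2}/\alpha\big)^{q-1}.$$
For $\mu=S$ the second limit is smaller than $S^qp^{1-q}=L^q$. So we can fix $\mu>S$ and $\varepsilon_0>0$ for which $Z\to1$. Now let $\gamma^2$ increase to $\frac2q\ln(\alpha/p)$ in \eqref{low}. As $\alpha/\ln(\alpha/p)=\Psi(p)$, the first assertion follows.

Let $q=\infty$. Take $\alpha=1$, $\mu=\sqrt{LS}$, $\varepsilon_0=\frac14\ln(L/S)$ and $\gamma=c/\sqrt{\ln n}$. Then $U\ge2\varepsilon_0-\|g_\theta\|_\infty-\gamma^2/2$. Bernstein's inequality $\|g_\theta'\|_\infty\le\pi n\|g_\theta\|_\infty$ gives
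$$\|g_\theta\|_\infty\le2\max_{0\le j\le4n}|g_\theta(j/4n)| .$$
So the $w_0$-expectation of $\|g_\theta\|_\infty$ is at most $C\gamma\sqrt{\ln n}=Cc$. For a small fixed $c$, Markov's inequality yields $Z\ge1/2$, and \eqref{low} gives the second assertion. \qed

\subsection*{A bound for the excess risk}

Both upper bounds rest on the following lemma.

\begin{lemma}\label{L1}
For every cell $I$ let $z_I$ be a statistic which depends only on the points in $I$ and takes values in a convex subset ${\mathcal Z}$ of a Euclidean space. Suppose that for all configurations
$$\sum_\xi|\nabla_\xi z_I|\le A,\qquad\max_\xi|\nabla_\xi z_I|\le\varepsilon .$$
Let $f_{I,k}=\Phi(z_{I_k},z_I)$, where $\Phi$ is bounded on ${\mathcal Z}^2$, and its gradient $(\partial_1\Phi,\partial_2\Phi)$ is bounded by $B$ and is Lipschitz with the constant $B'$. Put $d_{I,k}=\partial_1\Phi(z_{I_k},z_I)\cdot Dz_{I_k}$. Then, for any $c_r\ge0$, the estimator \eqref{est} satisfies
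\begin{equation}\label{risk}
n^2\Delta_n(\Lambda^\ast_n,\Lambda)\le\Ex_\Lambda\sum_I|I|\Big[c_{r(I)}^2\langle f_{I,k}^2\rangle-2c_{r(I)}\Big(\kappa\langle d_{I,k}\rangle-C_0A(B+\kappa B'\varepsilon)\Big)\Big],
\end{equation}
where $C_0$ is an absolute constant.
\end{lemma}

\begin{proof}
The function $G_I$ vanishes outside $I$, is constant on each $I_i$ and has zero integral. So the functions $G_I$ are mutually orthogonal, and $\int G_I^2\le|I|\langle f_{I,k}^2\rangle$ by \eqref{hilb}. Expanding the square and using \eqref{mecke}, we get
\begin{equation}\label{sure}
n^2\Delta_n\le\Ex_\Lambda\sum_I|I|\big[c_{r(I)}^2\langle f_{I,k}^2\rangle-2c_{r(I)}Y_I\big],\qquad Y_I=\frac1{|I|}\int_I\sum_{\xi\le t}\nabla_\xi G_I(t)\,\d t .
\end{equation}
Fix $I$ and write $\Phi_{j,k}=\partial_j\Phi(z_{I_k},z_I)$. By Taylor's formula,
$$\nabla_\xi f_{I,k}=\Phi_{1,k}\cdot\nabla_\xi z_{I_k}+\Phi_{2,k}\cdot\nabla_\xi z_I+R_{k,\xi},\qquad|R_{k,\xi}|\le\frac{B'}2\big(|\nabla_\xi z_{I_k}|^2+|\nabla_\xi z_I|^2\big).$$
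We consider the contributions of these three terms to $Y_I$.

For $t\in I_i$ the sum $\sum_{\xi\le t}\nabla_\xi z_{I_k}$ equals $Dz_{I_k}$ if $k<i$ and $0$ if $k>i$. The case $k=i$ plays no role, because $h_{ii}=0$. So the first term contributes exactly $\langle\omega_kd_{I,k}\rangle$. As $|d_{I,k}|\le AB$, this is at least $\kappa\langle d_{I,k}\rangle-CAB$ by \eqref{hilb}.

The vector $\sum_{\xi\le t}\nabla_\xi z_I$ does not depend on $k$ and has norm at most $A$. So the contribution of the second term is bounded in modulus by
$$\frac Ab\sum_i\Big|\sum_kh_{ik}\Phi_{2,k}\Big|\le A\langle|\Phi_{2,k}|^2\rangle^{1/2}\le AB .$$

Finally, $\sum_\xi|R_{k,\xi}|\le AB'\varepsilon$, so the contribution of the third term is bounded in modulus by $C\kappa AB'\varepsilon$.
\end{proof}

\subsection*{Proof of Theorem \ref{T1}}

We have $\Psi'(x)=e$ on $[0,1/e]$ and $\Psi'(x)=1/(x\ln^2x)$ on $[1/e,1)$. Therefore $\psi$ is convex on $[0,1]$, its derivative is Lipschitz with some constant $C_\rho$, and
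\begin{equation}\label{ode}
\psi(0)=0,\qquad\psi'(x)\ge e\rho,\qquad x\psi'(x)\ge\psi(x)^2 .
\end{equation}
The next inequality is the source of the sharp constant.

\begin{lemma}\label{L2}
There is $\delta=\delta(q,\rho)\in(0,1]$ such that, for all configurations and all cells $I$ of positive height,
$$\frac{q\rho^2}2\langle f_{I,k}^2\rangle\le\langle\psi(P_{I_k})\rangle-\psi(P_I).$$
\end{lemma}

\begin{proof}
Write $P=P_I$, $P_k=P_{I_k}$ and $s_k=\ln(u_{I_k}/u_I)$. For every cell, $M=Pu$ and $Q=Pu^q$. Hence the equalities $M_I=\langle M_{I_k}\rangle$ and $Q_I=\langle Q_{I_k}\rangle$ mean that $\langle P_ke^{s_k}\rangle=\langle P_ke^{qs_k}\rangle=P$. Consequently,
$$\langle P_k\rangle-P=\langle P_k\Omega(s_k)\rangle,\qquad\Omega(s)=\frac{e^{qs}-qe^s+q-1}{q-1},$$
and
\begin{equation}\label{breg}
\langle\psi(P_k)\rangle-\psi(P)=\big\langle E_k+\psi'(P)P_k\Omega(s_k)\big\rangle,\qquad E_k=\int_P^{P_k}(\psi'(x)-\psi'(P))\d x\ge0 .
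\end{equation}
The function $\Omega$ decreases for $s<0$ and increases for $s>0$, and $\Omega(s)\sim qs^2/2$ as $s\to0$. So, if $\delta$ is small enough, then for all real $s$
$$\Omega(s)\ge\frac{q\rho}2\min(s^2,\delta^2)\ge\frac{q\rho}2T(s)^2 .$$

If $\psi'(P)\ge\rho\psi'(P_k)$, then \eqref{ode} gives
$$\psi'(P)P_k\Omega(s_k)\ge\rho\,\psi(P_k)^2\,\Omega(s_k)\ge\frac{q\rho^2}2f_{I,k}^2 .$$
Otherwise $\psi'(P_k)-\psi'(P)>c:=(1-\rho)e\rho$. Then $P_k-P\ge c/C_\rho$, and the integrand in $E_k$ is at least $(c-C_\rho(P_k-x))_+$. So $E_k\ge c^2/(2C_\rho)$. Since $|f_{I,k}|\le\psi(1)\delta$, for small $\delta$ we have $E_k\ge q\rho^2f_{I,k}^2/2$. Substitution in \eqref{breg} proves the lemma.
\end{proof}

Fix $\rho,b,\eta$ and take $\delta$ from Lemma \ref{L2}. Up to \eqref{tele}, the constants $C$ and those in $O(\cdot)$ depend only on $q$ and $\rho$. We apply Lemma \ref{L1} with
$$z_I=(\ln P_I,\ln u_I)\in(-\infty,0]\times\R,\qquad\Phi\big((s_1,s_2),(s_1',s_2')\big)=\psi(e^{s_1})T(s_2-s_2'),$$
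so that $B,B'\le C$.

Note that $(q-\eta)\Gamma(y)\le y\Gamma'(y)\le q\Gamma(y)$ and that all $y_\ell\ge a$. For a point $\xi$ in a leaf $\ell\subset I$, the mean value theorem gives
$$\nabla_\xi\ln M_I=\frac{1+O(1/a)}{\sum_{\ell'\subset I}y_{\ell'}},\qquad\nabla_\xi\ln Q_I=\frac{\Gamma'(y_\ell)\,(1+O(1/a))}{\sum_{\ell'\subset I}\Gamma(y_{\ell'})}.$$
These differences are positive and at most $C/a$, and their sums over $\xi$ are at most $C$. Since
$$\ln P_I=\frac{q\ln M_I-\ln Q_I}{q-1},\qquad\ln u_I=\frac{\ln Q_I-\ln M_I}{q-1},$$
we can take $A=C$ and $\varepsilon=C/a$.

The leaf $\ell$ contains $y_\ell-a$ points. The function $\Gamma(y)/y$ is increasing, so Chebyshev's sum inequality gives $\av_I\Gamma'(y_\ell)\le q\av_I(\Gamma(y_\ell)/y_\ell)\le qQ_I/M_I$. Thus
$$D\ln M_I=1+O\Big(\frac a{M_I}+\frac1a\Big),\qquad D\ln Q_I=q+O\Big(\eta+\frac a{M_I}+\frac1a\Big),$$
and $Dz_I=(0,1)+O(\eta+a/M_I+1/a)$. The ratio $a/M_I$ need not be small. However, $|\partial_1\Phi(z_{I_k},z_I)|\le CP_{I_k}$, and for every cell $u_I^{q-1}\ge\Gamma(a)/a\ge a^{q-1+\eta}$, whence
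$$P_I\,\frac a{M_I}=\frac a{u_I}\le a^{-\frac\eta{q-1}} .$$
Using also $T'=1-T^2/\delta^2\ge1-|T|/\delta$, we obtain
$$d_{I,k}\ge\psi(P_{I_k})-\frac{|f_{I,k}|}\delta-C\big(\eta+a^{-\frac\eta{q-1}}\big).$$

Put $\varepsilon_n=\kappa^{-1}+\eta+a^{-\eta/(q-1)}$. For a cell of height $r$, the square bracket in \eqref{risk}, divided by $\sigma\kappa^2$, is at most
$$\sigma r^2\langle f_{I,k}^2\rangle+\frac{2r}\delta\langle|f_{I,k}|\rangle-2r\langle\psi(P_{I_k})\rangle+Cr\varepsilon_n .$$
Since $\sigma<q\rho^2/2$, we have $2r|f|/\delta\le(q\rho^2/2-\sigma)r^2f^2+C$ for all real $f$. So, by Lemma \ref{L2}, the last expression does not exceed
$$(r-1)^2\langle\psi(P_{I_k})\rangle-r^2\psi(P_I)+C+CJ\varepsilon_n .$$
When we multiply by $|I|$ and sum over $I$, the first two terms telescope. Therefore
\begin{equation}\label{tele}
n^2\Delta_n(\Lambda_n^\ast,\Lambda)\le-\sigma\kappa^2J^2\Big(\Ex_\Lambda\psi(P_{[0,1]})-C\varepsilon_n-\frac CJ\Big).
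\end{equation}

The condition $\Lambda\in\G_q$ is needed only now. Put $\bar x_\ell=\Ex_\Lambda x_\ell$ and $[v]=(\av_{[0,1]}|v_\ell|^q)^{1/q}$. Then $\av_{[0,1]}\bar x_\ell\ge\nu S$, and $[\bar x]\le\nu L$ by Jensen's inequality. The moment bound
$$\Ex_\Lambda|x_\ell-\bar x_\ell|^q\le C(1+\bar x_\ell^{q/2})$$
follows from Jensen's inequality for $q\le2$ and from Rosenthal's inequality for $q>2$. It gives $\Ex_\Lambda[x-\bar x]^q\le C(1+(\nu L)^{q/2})$. As $\nu\ge a^3$, we have in probability, uniformly over $\G_q$,
$$M_{[0,1]}\ge\nu(S-o(1)),\qquad Q_{[0,1]}\le[y]^q+a^{2\eta}[y]^{q-\eta}\le\nu^q(L^q+o(1)).$$
Thus $P_{[0,1]}\ge p-o(1)$ in the same sense. Since $\kappa J\sim\pi^{-1}\ln n$, \eqref{tele} yields
\begin{equation}\label{fixed}
\varlimsup_{n\to\infty}\frac{n^2}{\ln^2n}\sup_{\Lambda\in\G_q}\Delta_n(\Lambda_n^\ast,\Lambda)\le-\frac{q\rho^3}{2\pi^2}\Big(\Psi(\rho p)-C(q,\rho)\big(\kappa^{-1}+\eta\big)\Big).
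\end{equation}

Choose $\rho_i\uparrow1$, and then $b_i,\eta_i$ with $C(q,\rho_i)(\kappa_i^{-1}+\eta_i)\le1/i$. Enumerate the rational pairs $(L,S)$ with $p<1$. Take $n_1<n_2<\dots$ such that, for $n\ge n_i$ and the first $i$ pairs, the normalized maximal excess risk with the $i$th set of parameters exceeds the right-hand side of \eqref{fixed} by at most $1/i$. Use the $i$th set for $n_i\le n<n_{i+1}$. For the resulting estimator the upper limit is at most $-\Pi_q$ for every rational pair. The same holds for all pairs, because every class is contained in a class with rational parameters and an arbitrarily close value of $p$. Together with the Proposition this proves the theorem. \qed

\subsection*{Proof of Theorem \ref{T2}}

Now put $y_\ell=x_\ell+\nu$, and for the leaves of a given cell $I$ put $\varpi_\ell=y_\ell^J/\sum_{\ell'\subset I}y_{\ell'}^J$. For $\xi\in\ell\subset I$,
$$\nabla_\xi z_I=-\frac1J\ln\Big(1-\varpi_\ell+\varpi_\ell(1-1/y_\ell)^J\Big),\qquad\mbox{so that}\qquad\frac{\varpi_\ell}{2y_\ell}\le\nabla_\xi z_I\le\frac{\varpi_\ell}{y_\ell-1}.$$
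The upper estimate follows from the concavity of the logarithm. The lower one follows from $-\ln(1-s)\ge s$ and $1-(1-1/y_\ell)^J\ge J/(2y_\ell)$, which holds because $J\le\nu\le y_\ell$.

As $y_\ell-1\ge\max(x_\ell,\nu)$ for a non-empty leaf, Lemma \ref{L1} applies to $\Phi(s,s')=T(s-s')$ with $A=1$, $\varepsilon=1/\nu$, $B=2$ and $B'=2/\delta$. By Chebyshev's sum inequality,
$$1\ge Dz_I\ge\frac12\sum_{\ell\subset I}\varpi_\ell\frac{x_\ell}{y_\ell}\ge\frac12\av_I\frac{x_\ell}{y_\ell}.$$
The Cauchy--Schwarz inequality gives $\bar x_\ell^2\le\Ex_\Lambda(x_\ell/y_\ell)\,\Ex_\Lambda(x_\ell y_\ell)$, and $\Ex_\Lambda(x_\ell y_\ell)\le\bar x_\ell(\bar x_\ell+1+\nu)\le\bar x_\ell(L+2)\nu$. Hence $\Ex_\Lambda(x_\ell/y_\ell)\ge\bar x_\ell/((L+2)\nu)$ and
\begin{equation}\label{gain}
\Ex_\Lambda\sum_I|I|\langle Dz_{I_k}\rangle\ge\frac{JS}{2L+4}.
\end{equation}

Since $z_{I_k}\le z_I$ and $|T(s)|\le\min(|s|,\delta)$, we have
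$$f_{I,k}^2\le\delta(z_I-z_{I_k}),\qquad d_{I,k}\ge Dz_{I_k}-\frac{z_I-z_{I_k}}\delta .$$
These differences telescope:
$$\sum_I|I|\langle z_I-z_{I_k}\rangle=z_{[0,1]}-\av_{[0,1]}\ln y_\ell\le\ln b+\ln\Big(1+\frac{\max_\ell x_\ell}\nu\Big).$$
Moreover, $\Ex_\Lambda\max_\ell x_\ell\le\ln\sum_\ell\Ex_\Lambda e^{x_\ell}\le\ln n+(e-1)L\nu$. So the expectation of the telescoping sum is at most $C_1=\ln b+\ln(2+2L)$.

Choose $b$ so that $\kappa S/(2L+4)\ge2C_0+2$, and put $K=(1+2\kappa)C_1$. As $\delta\nu\to\infty$, we get from \eqref{risk} and \eqref{gain}, for large $n$ and all $\Lambda\in\G_\infty$,
$$n^2\Delta_n(\Lambda_n^\ast,\Lambda)\le\frac{(1+2\kappa)C_1}{\delta^3}-\frac{2J}{\delta^2}=-\frac{J^3}{K^2}.$$
It remains to recall that $J\sim\ln n/\ln b$. \qed

\subsection*{Proof of Theorem \ref{T3}}

We begin with the lower bound. Let $\vartheta$ be a strictly positive $1$-periodic trigonometric polynomial of degree $N_0$, with the mean $\mu>S$, the variance $V=\int_0^1(\vartheta-\mu)^2>0$ and $\|\vartheta\|_q<L$. Consider the random function
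$$\lambda(s)=\vartheta(\omega s+U)+\varepsilon\cos2\pi(\omega's+U'),\qquad s\in\R .$$
Here $U,U',\omega,\omega'$ are independent, $U$ and $U'$ are uniform on $[0,1]$, $\ln\omega$ is uniform on $[\ln\omega_0,\ln n]$, and $\omega'$ is uniform on $[0,N_0\omega_0]$. Fix $\omega_0$ large and $\varepsilon>0$ small. Then every realization, restricted to $[0,1]$, defines an element of $\G_q$.

The process $\lambda$ is stationary with the mean $\mu$. Its covariance function is $\int e^{2\pi iys}v(y)\d y$, where, in terms of the Fourier coefficients $\vartheta_j$ of $\vartheta$,
$$v(y)=\sum_{j=1}^{N_0}|\vartheta_j|^2\,\frac{\one\{j\omega_0\le|y|\le jn\}}{|y|\ln(n/\omega_0)}+\frac{\varepsilon^2\,\one\{|y|\le N_0\omega_0\}}{4N_0\omega_0}.$$
In particular, $v(y)\ge V/(2|y|\ln n)$ for $N_0\omega_0\le|y|\le n$.

Take an estimator \eqref{lin} with a finite maximal risk. The class contains a constant intensity, so $k=k(t,\cdot)\in L_2[0,1]$ for almost all $t$. Extend $k$ by zero to $\R$. The excess risk at the point $t$ equals
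$$\Big(k_0(t)+\int k\lambda\Big)^2+\frac1n\int(k^2+2k\chi)\lambda,\qquad\chi(s)=\one_t(s)+e^s\one\{s<0\}.$$
Denote Fourier transforms by a tilde. By Plancherel's theorem the average of this expression over $\lambda$ is at least
$$\int\Big[\Big(v+\frac\mu n\Big)|\tilde k|^2-\frac{2\mu}n|\tilde k||\tilde\chi|\Big]\d y\ge-\frac{\mu^2}{n^2}\int\frac{|\tilde\chi(y)|^2}{v(y)+\mu/n}\,\d y .$$
Here $|\tilde\chi|\le2$ and $2\pi iy\tilde\chi(y)=(1-2\pi iy)^{-1}-e^{-2\pi iyt}$. So, uniformly in $t$, the ranges $|y|\le N_0\omega_0$ and $|y|>n$ contribute $O(1)$ to the last integral. The remaining range contributes at most
$$2\int_{N_0\omega_0}^n\frac{2y\ln n}V\cdot\frac{1+O(1/y)}{4\pi^2y^2}\,\d y=\frac{\ln^2n}{\pi^2V}+O(\ln n).$$
Thus the lower limit in the theorem is at least $-\mu^2/(\pi^2V)$.

Fej\'er means of a non-negative, non-zero function are strictly positive, have the same mean, and have no larger $L_q$ norm. For $p<\alpha<1$ and $\mu$ slightly larger than $S$, we can therefore take as $\vartheta$ the Fej\'er means of $(\mu/\alpha)\one_\alpha$. For them $\mu^2/V\to\alpha/(1-\alpha)$, and letting $\alpha\downarrow p$ gives the required bound for $q\ge2$. For $q<2$ take the Fej\'er means of $S+cs^{-1/2}$ with a small $c>0$. Then $V\to\infty$, which gives the bound $0$. This bound is attained by $\hat\Lambda_n$.

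It remains to attain the bound for $q\ge2$. Let $\lambda_l$ and $\hat\lambda_l$ be the integrals of $\sqrt2\cos\pi ls$ with respect to $\Lambda$ and $\hat\Lambda_n$. Put $N=\lfloor n/\ln n\rfloor$, $S_1=S(1-p)/p$, and
$$\bar\Lambda_n(t)=\hat\Lambda_n(t)-\frac cn\sum_{l=1}^N\hat\lambda_l\sqrt2\sin\pi lt,\qquad c=\frac{\ln n}{\pi S_1}.$$
Write $\mu=\Lambda(1)$. The covariance formula for Poisson integrals gives
$$n^2\Delta_n(\bar\Lambda_n,\Lambda)=c^2\sum_{l=1}^N\Ex_\Lambda\hat\lambda_l^2-2c\sum_{l=1}^N\frac{\mu+\lambda_{2l}/\sqrt2-\sqrt2(-1)^l\lambda_l}{\pi l}.$$
Since $\|\lambda\|_2\le L$, the second sum is $\pi^{-1}\mu\ln N+O(1)$, uniformly over $\G_q$. The first sum is at most $\|\lambda\|_2^2-\mu^2+2\mu N/n$. By Jensen's inequality for the probability density $\lambda/\mu$,
$$\|\lambda\|_2^2/\mu\le(L^q/\mu)^{\frac1{q-1}}\le S/p$$
(for $q=\infty$ the middle term is replaced by $L$). Hence $\|\lambda\|_2^2-\mu^2\le\mu S_1$, and
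$$n^2\Delta_n(\bar\Lambda_n,\Lambda)\le-\frac{\mu\ln^2n}{\pi^2S_1}+o(\ln^2n)\le-\frac p{1-p}\,\frac{\ln^2n}{\pi^2}+o(\ln^2n)$$
uniformly over $\G_q$. \qed

\subsection*{Proof of Theorem \ref{T4}}

For the lower bound, divide $\lambda_\theta$ by its integral and put $U=\ln(L/\|\lambda_\theta\|_q)$ for the normalized density. Then $|U(\theta)-U(\theta')|\le2\|g_\theta-g_{\theta'}\|_\infty$, so \eqref{info} holds. With covariances and variances taken under the density $\lambda_\theta$,
$$W=\sum_\xi\Big(\chi_t(\xi)-\int\chi_t\lambda_\theta\Big)+\frac{\partial w}w,\qquad\partial\Lambda_\theta(t)={\rm Cov}(\one_t,\chi_t).$$
In place of \eqref{vt} we get
$$\Ex(\bar\Lambda_n(t)-\Lambda_\theta(t))^2-\frac1n\Ex\,{\rm Var}\,\one_t\ge-\frac1n\Ex\,{\rm Var}(\chi_t-\one_t)-\frac{{\mathcal I}(t)}{n^2}.$$
Here ${\rm Var}\,\one_t=\Lambda_\theta(t)(1-\Lambda_\theta(t))$ and ${\rm Var}(\chi_t-\one_t)\le\int(\chi_t-\one_t)^2\lambda_\theta$, so \eqref{low} follows again. For $q<\infty$ we now have $\|\lambda_\theta\|_q^q\to(e^{q\gamma^2/2}/\alpha)^{q-1}<L^q$ in $w_0$-probability. For $q=\infty$ we have $U\ge\ln L-2\|g_\theta\|_\infty$. Hence $Z$ is estimated as before.

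For the upper bounds, each point of the sample is independent of the others. So \eqref{mecke} is replaced by
$$\Ex_\Lambda\big[(X(t)-n\Lambda(t))G\big]=\Ex_\Lambda\Big[\sum_{\xi\le t}\nabla_\xi G-\Lambda(t)DG\Big].$$
This changes $Y_I$ in \eqref{sure} by at most
$$\frac1b\sum_i\Big|\sum_kh_{ik}Df_{I,k}\Big|\le\langle(Df_{I,k})^2\rangle^{1/2}\le2AB .$$
So Lemma \ref{L1} holds with a larger $C_0$. Apart from this lemma, the proofs of Theorems \ref{T1} and \ref{T2} use the law of $X$ only through the means $\bar x_\ell$ and the inequalities
$${\rm Var}\,x_\ell\le\bar x_\ell,\qquad\Ex_\Lambda|x_\ell-\bar x_\ell|^q\le C(1+\bar x_\ell^{q/2}),\qquad\Ex_\Lambda e^{x_\ell}\le e^{(e-1)\bar x_\ell}.$$
All three hold for binomial counts. \qed

\end{document}
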